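\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\title{Almost All Stable Equilibria of Index-$k$ Saddle Search Are Spurious:\\
Mixed Strategies on High-Dimensional Random Landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Min-mode methods search for a saddle point of Morse index $k$ by reversing the force along the $k$ softest directions. Gu, Zhang and Zhou identified these saddle points with the pure Nash equilibria of a differential game. We study the equilibria at which the player who chooses the $k$-th direction uses a mixed strategy. They are eigenvalue crossings where the force does not vanish. We give a stability criterion in every dimension and show that the equilibria satisfying it trap the iterative proximal minimization scheme for all large penalty factors. Our main theorem is that these spurious attractors dominate. For fixed $k$, large $d$ and every smooth stationary isotropic Gaussian landscape on $\R^d$, they almost surely outnumber the index-$k$ saddle points by a factor of at least $\exp(c\sqrt d/\log d)$, where $c>0$ depends only on $k$. Those that are exact mixed Nash equilibria already do so by a factor $\exp(cd^{1/4})$. In the plane we compute the ratio exactly. It is only $0.0135$ for the Gaussian covariance, so two-dimensional tests can easily miss the effect.
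\end{abstract}

\noindent\textbf{Key words.} saddle point, transition state, mixed Nash equilibrium, Gaussian random field, Kac--Rice formula

\noindent\textbf{AMS subject classifications.} 65K05, 60G60, 60B20, 34A60, 91A10

\section{Introduction}
Rare transitions between the wells of a potential energy surface pass through saddle points of Morse index one, and saddle points of higher index organize the connections among these transition states. A widely used way to compute them is to move a single point uphill along the softest modes of the Hessian and downhill along the others. The dimer method \cite{HJ}, the gentlest ascent dynamics (GAD) \cite{EZ}, the iterative minimization formulation \cite{GLZ} and the high-index saddle dynamics \cite{YZZ} all follow this rule. Their common justification is that a generic critical point is stable under the rule exactly when it has the desired index.

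This says nothing about attractors that are not critical points. Levitt and Ortner \cite{LO} discovered that such attractors exist. In their examples, a crossing of the two lowest eigenvalues attracts the idealized dynamics in finite time, and the GAD cycles around it. The robustness of saddle search has remained an active subject. Gu, Zhang and Zhou \cite{GZZ} (see also \cite{GZZZ}) introduced the iterative proximal minimization (IPM) scheme, together with a game whose pure Nash equilibria are the saddle points. Du and Shi \cite{DS} proposed a cubic regularization method for a prescribed index. Su, Zhang and Zhao \cite{SZZ} obtained global first-order convergence when the Hessian is uniformly nondegenerate, in which case there is a single critical point. To our knowledge, it has not been determined whether spurious attractors are exceptional or common on a complex landscape.

The game suggests how to look for them. At an eigenvalue crossing the direction player is indifferent between several modes and may randomize. The averaged reflected force can then vanish although the true force does not. In this way the attracting crossings of \cite{LO} become mixed equilibria. They are the zeros of $d$ explicit functions of the gradient and the Hessian, so they can be counted.

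We count them on isotropic Gaussian landscapes, a standard model of complex energy surfaces \cite{F,BD}. Theorem \ref{thm:main} shows that, in high dimension, the index-$k$ saddle points form a fraction at most $\exp(-c\sqrt d/\log d)$ of the stable equilibria of the dynamics designed to find them. The statement holds almost surely and uniformly over all covariances. Changing the strength of the reflection or preconditioning by a function of the Hessian does not remove these attractors. The theorem concerns their number; it does not estimate the volume of their basins.

The proof has two parts. First, compressing the negative eigenvalues of an index-$m$ critical point into a cluster produces a stable mixed equilibrium, at a cost $d^{-Cm^2}$ in density. Second, each additional negative eigenvalue multiplies the density of critical points by $\exp(cd^{1/4})$. This gain is invisible at the exponential scale, where all fixed indices have the same total complexity \cite{ABC}. We obtain it from a log-concavity property of eigenvalue counts. The reduction of critical point counts to the Gaussian orthogonal ensemble (GOE) is due to \cite{F,ABC}; see \cite{AD} for isotropic fields and \cite{FN} for the role of the spectral edge. Equilibria of Gaussian vector fields were counted in \cite{FK}, but the vector field here is neither Gaussian nor continuous. In the plane the crossings are the umbilic points counted by Berry and Hannay \cite{BH}.

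Section \ref{sec:back} fixes the notation and reviews the IPM and the random model. Section \ref{sec:game} introduces the mixed equilibria and proves the stability criterion. Section \ref{sec:count} proves the main theorem. Section \ref{sec:ex} treats two examples, the plane and the low-energy part of a high-dimensional landscape, and Section \ref{sec:con} concludes.

\section{Background}\label{sec:back}
\subsection{Saddle point and Morse index}
Let $V:\R^d\to\R$ be smooth and fix the target index $k$, $1\le k<d$.

\medskip\noindent\textbf{Notations:}
\begin{enumerate}
\item $g=\nabla V$, $H=\nabla^2V$ and $T=\nabla^3V$;
\item $\lambda_1\le\dots\le\lambda_d$ are the eigenvalues of $H$, with orthonormal eigenvectors $v_1,\dots,v_d$;
\item $\Omega_m$, the index-$m$ region, is the set where $H$ is invertible and has $m$ negative eigenvalues; an index-$m$ saddle point is a zero of $g$ in $\Omega_m$;
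\item $|\cdot|$ is the Euclidean norm and $\Delta(h)=\prod_{i<j}|h_i-h_j|$;
\item $c$ and $C$ are positive constants that may change from line to line.
\end{enumerate}

\subsection{Review of iterative proximal minimization}
We use the scheme of \cite{GZZ} with parameters $\alpha=\beta=1$ and the Euclidean quartic penalty. Put
\[
\widetilde W_\rho(y;x,\Pi)=V\big(x+(I-\Pi)(y-x)\big)-V\big(x+\Pi(y-x)\big)+\rho|y-x|^4 .
\]
One IPM step replaces $x$ by a global minimizer of $\widetilde W_\rho(\cdot\,;x,\Pi)$, where $\Pi=\sum_{i\le k}v_i(x)v_i(x)^\top$. Ties are broken arbitrarily. The associated game $G_{k+2}$ is given below, with $H_i=H-\sum_{j<i}\lambda_jv_jv_j^\top$.
\begin{center}
\begin{tabular}{|c|c|c|}\hline
Player&Action&Cost function\\\hline
``$-1$''&$y\in\R^d$&$\widetilde W_\rho(y;x,\sum_iu_iu_i^\top)$\\
``$0$''&$x\in\R^d$&$\frac12|x-y|^2$\\
``$i$'', $1\le i\le k$&$u_i\in\mathbb S^{d-1}$&$u_i^\top H_i(x)u_i$\\\hline
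\end{tabular}
\end{center}

\subsection{Gaussian landscapes}
\begin{asm}\label{asm}
$V$ is a centered stationary Gaussian field on $\R^d$, $d\ge2$. Its spectral measure $\sigma$ is nonzero, rotation invariant and has no atom at $0$, and all moments $M_p=\int|\omega|^p\,d\sigma$ are finite.
\end{asm}

Almost surely, such a field is smooth and satisfies $|V(x)|\le C(1+|x|)$. It is ergodic because $\sigma$ has no atoms (see \cite{NS}). Hence, for each type of point considered below, the number per unit volume in a growing ball converges almost surely to the expected number in a unit cube. We call this limit the \emph{density}.

Rescaling $x$ and $V$ does not change ratios of densities. We may therefore assume $M_2=d$ and $M_4=d(d+2)$. Put
\[
\tau^2=\frac{M_6}{d(d+2)(d+4)}\ge\frac{d+2}{d+4},
\]
where the inequality is $M_4^2\le M_2M_6$. At a fixed point, $g$ is a standard Gaussian vector and $H$ is independent of $(g,T)$. Since $\E H_{ij}H_{lp}=\delta_{ij}\delta_{lp}+\delta_{il}\delta_{jp}+\delta_{ip}\delta_{jl}$, the matrix $H$ has the law of a GOE matrix (off-diagonal variance $1$) plus $\xi I$, where $\xi$ is an independent standard Gaussian variable. Regression on $g$ gives
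\begin{equation}\label{eq:T}
T_{ijl}=-(\delta_{ij}g_l+\delta_{il}g_j+\delta_{jl}g_i)+\tau G_{ijl}.
\end{equation}
Here $G$ is a centered, rotation invariant Gaussian tensor independent of $(g,H)$. For a symmetric tensor $A$ with trace vector $(\tr A)_l=\sum_iA_{iil}$,
\begin{equation}\label{eq:G}
\operatorname{Var}\langle A,G\rangle=6|A|^2+9(1-\tau^{-2})|\tr A|^2 .
\end{equation}

Let $\cN_m$ be the density of index-$m$ saddle points. The Kac--Rice formula \cite{AW} gives
\begin{equation}\label{eq:N}
\cN_m=c_d\int_\R\int_{h_1<\dots<h_m<0<h_{m+1}<\dots<h_d}\Delta(h)\prod_i|h_i|\,e^{-q(h,\xi)}\,dh\,d\xi,
\end{equation}
where
\[
q(h,\xi)=\frac{\xi^2}2+\frac14\sum_i(h_i-\xi)^2,\qquad
c_d^{-1}=(2\pi)^{(d+1)/2}\int_{h_1<\dots<h_d}\Delta(h)e^{-|h|^2/4}\,dh .
\]
As in \cite{F,ABC,AD}, regard $\xi,\xi-h_1,\dots,\xi-h_d$ as the eigenvalues $Y_1>\dots>Y_n$ of a GOE matrix of size $n=d+1$. Then $\xi=Y_{m+1}$, and
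\begin{equation}\label{eq:GOE}
\cN_m=c_d'\,\E\exp(-Y_{m+1}^2/4)
\end{equation}
with $c_d'$ independent of $m$.

\section{Mixed strategies in the game model}\label{sec:game}
If the direction players randomize among their best choices, the mean of the projection $\Pi$ lies in
\[
\mathcal P(x)=\argmin\{\tr(PH(x)):\ 0\preceq P\preceq I,\ \tr P=k\}.
\]
This set is convex and compact, and it is upper semicontinuous in $x$. The min-mode dynamics is the differential inclusion
\begin{equation}\label{eq:dyn}
\dot x\in\{-(I-2P)g(x):P\in\mathcal P(x)\}.
\end{equation}
Where $\lambda_k<\lambda_{k+1}$, it is the usual equation $\dot x=-(I-2\sum_{i\le k}v_iv_i^\top)g$. Under Assumption \ref{asm}, the Hessian at every critical point almost surely has simple nonzero eigenvalues. Linearization then shows that the asymptotically stable critical points are exactly those of index $k$.

An equilibrium of \eqref{eq:dyn} with $g\neq0$ satisfies $Pg=g/2$. This forces $\lambda_k=\lambda_{k+1}$, with $g$ in the corresponding eigenspace.

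\begin{dfn}
A point $x^*$ is a \emph{mixed equilibrium} if $\lambda:=\lambda_k=\lambda_{k+1}$ has multiplicity exactly two at $x^*$, and its eigenspace $E$ contains $g\ne0$.
\end{dfn}

At such a point put $s=|g|$ and $e_1=g/s$, and let $e_2\in E$ be a unit vector orthogonal to $e_1$. Let $e_3,\dots,e_d$ be orthonormal eigenvectors for the remaining eigenvalues $\mu_3\le\dots\le\mu_d$. Write $T$ in this basis. With $i,j\ge3$, define
\[
K=\begin{pmatrix}\frac12(T_{111}-T_{221})&\frac12(T_{112}-T_{222})\\ T_{121}&T_{122}\end{pmatrix},\qquad
L_{\cdot j}=\begin{pmatrix}\frac12(T_{11j}-T_{22j})\\ T_{12j}\end{pmatrix},\qquad
N_{i\cdot}=(T_{1i1},\,T_{1i2}),
\]
\[
D=\diag(\mu_j-\lambda),\qquad A=\diag\big((\mu_j-\lambda)\mu_j\big)+s\,(T_{1ij}),\qquad S=A-sNK^{-1}L .
\]
We write $|D|=\diag|\mu_j-\lambda|$.

\begin{dfn}
A mixed equilibrium is a \emph{trap} if all eigenvalues of $K$ and of $|D|^{-1}S$ have positive real part.
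\end{dfn}

\begin{thm}\label{thm:trap}
Let $V$ be smooth with $|V(x)|\le C(1+|x|)$, and let $x^*$ be a trap.
\begin{enumerate}
\item[(1)] $x^*$ is asymptotically stable for all solutions of \eqref{eq:dyn}.
\item[(2)] For every neighborhood $U$ of $x^*$ there are a neighborhood $U'$ and a number $\bar\rho$ such that, for all $\rho>\bar\rho$, every IPM orbit starting in $U'$ stays in $U$.
\item[(3)] Suppose that $x^*\in\Omega_{k+1}$, or that $k=1$ and $x^*\in\Omega_0$. For all large $\rho$ the following profile is a mixed Nash equilibrium of $G_{k+2}$: $x=y=x^*$, $u_i=v_i(x^*)$ for $i<k$, and $u_k=(e_1\pm e_2)/\sqrt2$ with probability $\frac12$ each.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Statement (1).} The argument is of the sliding-mode type \cite{Fil}. Near $x^*$, the spectral subspaces belonging to $\{\lambda_i\}_{i<k}$, $\{\lambda_k,\lambda_{k+1}\}$ and $\{\lambda_i\}_{i>k+1}$ depend smoothly on $x$. Extend $e_1,\dots,e_d$ to a smooth orthonormal frame adapted to them, such that the projection of $g$ on the middle subspace is $s(x)e_1(x)$. Define
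\[
b=\Big(\tfrac12(e_1^\top He_1-e_2^\top He_2),\ e_1^\top He_2\Big),\qquad z=(e_j^\top g)_{j\ge3}.
\]
Then $2|b|=\lambda_{k+1}-\lambda_k$, and the mixed equilibria near $x^*$ are the zeros of $(b,z)$. Differentiating $e_1^\top He_j=0$ and $e_1^\top e_j=0$ at $x^*$ gives $e_1^\top\partial_le_j=T_{1jl}/(\mu_j-\lambda)$. Consequently
\begin{equation}\label{eq:jac}
\frac{\partial(b,z)}{\partial x}(x^*)=\begin{pmatrix}K&L\\ sD^{-1}N&D^{-1}A\end{pmatrix},
\qquad\text{with determinant }\ \frac{\det K\det S}{\det D}\neq0 .
\end{equation}

On the middle subspace, the traceless part of $H$ is $B_b=\left(\begin{smallmatrix}b_1&b_2\\b_2&-b_1\end{smallmatrix}\right)$. There $P\in\mathcal P(x)$ acts as $(I-B_\theta)/2$, where $\theta=b/|b|$ if $b\ne0$ and $|\theta|\le1$ if $b=0$. With $\Sigma=D|D|^{-1}$, the inclusion \eqref{eq:dyn} reads
\[
\dot x=-s(x)(\theta_1e_1+\theta_2e_2)-\sum_{j\ge3}(\Sigma z)_je_j .
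\]
Let $K(x)$ and $\widehat N(x)$ be the derivatives of $b$ and $z$ along $e_1(x),e_2(x)$, and put
\[
\eta=\Sigma\big(z-\widehat N(x)K(x)^{-1}b\big).
\]
By \eqref{eq:jac}, $(b,\eta)$ are local coordinates. In $\dot\eta$ the terms of order one cancel, and we obtain
\[
\dot b=-s(x)K(x)\theta+O(|b|+|\eta|),\qquad
\dot\eta=-|D|^{-1}S\eta+O(|b|+|\eta|^2).
\]
Choose $Q_1,Q_2\succ0$ such that $Q_1K$ and $Q_2|D|^{-1}S$ have positive definite symmetric parts. Set
\[
\cL=(b^\top Q_1b)^{1/2}+(\eta^\top Q_2\eta)^{1/2}.
\]
Along a solution each term is absolutely continuous, and its derivative vanishes almost everywhere on its zero set. Close to $x^*$, if $b\ne0$, the first term decreases at a rate bounded away from zero and the second changes at a rate $O(\cL)$. If $b=0$, the second term decreases at a rate proportional to itself. Hence $\dot\cL\le-a\cL$ almost everywhere, for some $a>0$.

\emph{Statement (2).} Choose $r$ so small that $\{\cL\le2r\}$ is a compact subset of $U$ on which $g\neq0$ and the last inequality holds. For $x$ in this set, the unpenalized part of $\widetilde W_\rho(x+h;x,\Pi)$ is bounded in absolute value by $C|h|$ for all $h$. A minimizer $h$ therefore exists and is $O(\rho^{-1/3})$. It satisfies
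\[
4\rho|h|^2h=-(I-2\Pi)g+O(|h|).
\]
Since $|(I-2\Pi)g|=|g|$ is bounded below, the IPM step is an Euler step for \eqref{eq:dyn}. Its time step $(4\rho|h|^2)^{-1}$ is of order $\rho^{-1/3}$, and its velocity error is $O(\rho^{-1/3})$.

Consider the corresponding polygons, started in $\{\cL\le r\}$ and stopped at time $1$ or on leaving $\{\cL\le2r\}$. As $\rho\to\infty$, every sequence of them has a subsequence converging uniformly to a solution of \eqref{eq:dyn}. This is the standard convergence theorem for bounded, upper semicontinuous inclusions with compact convex values \cite{Fil}. Along the limit, $\cL\le re^{-at}$. Thus, for all large $\rho$, every orbit starting in $\{\cL\le r\}$ stays in $\{\cL\le2r\}$ up to time $1$, and its next iterate lies in $\{\cL\le r\}$. Induction proves the statement.

\emph{Statement (3).} Players $0,\dots,k$ play best responses by definition. Let $\Pi_\pm$ be the two values of $\sum_iu_iu_i^\top$. The expected cost of player $-1$ at $y=x^*+h$ is $\Psi(h)+\rho|h|^4$, where
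\[
\Psi(h)=\frac12\sum_\pm\big[V(x^*+(I-\Pi_\pm)h)-V(x^*+\Pi_\pm h)\big].
\]
For $h\in E$ we have $(I-\Pi_\pm)h=\Pi_\mp h$, so $\Psi$ vanishes on $E$. Also $\nabla\Psi(0)=(I-\Pi_+-\Pi_-)g=0$. The Hessian $\nabla^2\Psi(0)=H(I-\Pi_+-\Pi_-)$ annihilates $E$ and is positive definite on $E^\perp$. Writing $h=h_E+h_\perp$, we get for small $h$
\[
\Psi(h)\ge c|h_\perp|^2-C|h_\perp||h_E|^2\ge-C'|h|^4 .
\]
The growth bound on $V$ extends the inequality $\Psi(h)\ge-C'|h|^4$ to all $h$, with a larger constant. For large $\rho$, the unique best response is therefore $h=0$.
\end{proof}

\section{Traps and saddle points on a random landscape}\label{sec:count}
Let $\cT$ be the density of traps and $\cT_m$ the density of those in $\Omega_m$.

\begin{thm}\label{thm:main}
For every $k\ge1$ there are $c>0$ and $d_0$ such that, for all $d\ge d_0$ and all fields satisfying Assumption \ref{asm},
\begin{enumerate}
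\item[(1)] $\cT\ge\exp\big(c\sqrt d/\log d\big)\,\cN_k$;
\item[(2)] $\cT_{k+1}\ge\exp\big(cd^{1/4}\big)\,\cN_k$.
\end{enumerate}
In particular, consider the asymptotically stable equilibria of \eqref{eq:dyn} in the ball of radius $R$. Almost surely, the proportion of them that are critical points of $V$ has upper limit at most $\exp(-c\sqrt d/\log d)$ as $R\to\infty$.
\end{thm}

\begin{rem}
By Theorem \ref{thm:trap}(3) and monotone convergence, the density of traps in $\Omega_{k+1}$ that are mixed Nash equilibria for a given $\rho$ tends to $\cT_{k+1}$ as $\rho\to\infty$. So statement (2), with a smaller $c$, also holds for the stable mixed Nash equilibria of one game with a large deterministic penalty factor.
\end{rem}

The proof uses four propositions. The first two bound $\cT_m$ below in terms of $\cN_m$. The other two compare $\cN_m$ with $\cN_k$.

\subsection{From critical points to traps}
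Let $\mathcal W$ be the set of spectra $h_1<\dots<h_k=h_{k+1}<\dots<h_d$, with Lebesgue measure in the $d-1$ distinct values. Let $\widetilde\Delta(h)$ be $\Delta(h)$ with the factor $h_{k+1}-h_k$ omitted.

\begin{pro}\label{pro:KR}
With the constant $c_d$ of \eqref{eq:N},
\[
\cT_m=4c_d\int_\R\int_{\mathcal W}\int_0^\infty\widetilde\Delta(h)\,e^{-q(h,\xi)}\,se^{-s^2/2}\;
\E\left[\frac{|\det K\det S|}{|\det D|}\,\mathbf 1_{\{\text{trap in }\Omega_m\}}\right]ds\,dh\,d\xi .
\]
In the expectation, $H$ has spectrum $h$, $g=se_1$, and $T$ is given by \eqref{eq:T}.
\end{pro}

\begin{proof}
This is a Kac--Rice formula for intersections with a submanifold (cf.\ \cite{St}), and we include the derivation. The quantities $|b|$ and $|z|$ are functions of $(g,H)$ wherever $\lambda_k,\lambda_{k+1}$ are separated from the other eigenvalues. Among the triples $(g,H,T)$ of mixed equilibria, those of traps in $\Omega_m$ form a relatively open set. Let $0\le f\le1$ be continuous with compact support in this set. Extend $f\,|\det K\det S|/|\det D|$ to a continuous function $\tilde f\ge0$ of $(g,H,T)$, supported in a small neighborhood of the support of $f$. Let $\chi(x)$ be a continuous, compactly supported cutoff function of the $C^4$ norm of $V$ on the unit ball around $x$. Let $\delta_r$ denote the indicator function of the ball of radius $r$, normalized to have integral one.

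Where $\tilde f\chi\ne0$ and $(b,z)$ is small, the inverse function theorem applies to $(b,z)$ on a ball of deterministic radius. Therefore
\[
\int_{[0,1]^d}\tilde f\,\chi\,\delta_r(b)\,\delta_r(z)\,dx
\]
is bounded by a deterministic constant as $r\to0$. By \eqref{eq:jac}, it converges to the sum of $f\chi$ over the traps in the cube. (By stationarity, almost surely none lies on the boundary.) Take expectations and use stationarity. By Gaussian regression, $\E[\tilde f\chi\mid g,H]$ is continuous in $(g,H)$, so it remains to compute the limits of the two kernels.

In the variables $h_k=\lambda-|b|$ and $h_{k+1}=\lambda+|b|$, we have
\[
(h_{k+1}-h_k)\,dh_k\,dh_{k+1}=4|b|\,d|b|\,d\lambda .
\]
Hence $\delta_r(b)$ contributes $2/\pi$. The kernel $\delta_r(z)$ restricts $g$ to the plane $E$ and contributes $(2\pi)^{-d/2}\,2\pi se^{-s^2/2}\,ds$. Finally let $\chi\uparrow1$ and $f\uparrow1$. The tensor $G$ has the same law in the basis $e_1,\dots,e_d$ as in a fixed basis, since it is rotation invariant and independent of $(g,H)$.
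\end{proof}

\begin{pro}\label{pro:transfer}
There is an absolute constant $C$ such that $\cT_m\ge d^{-Cm^2}\cN_m$ whenever $d\ge C$ and $k+1\le m\le d/6$.
\end{pro}

\begin{proof}
Put $\delta=d^{-3}$, $\varepsilon=d^{-20}$ and $w=d^{-22}$. Call $h\in\mathcal W$ \emph{clustered} if, with $\lambda=h_k$,
\[
|\lambda|\le5d,\qquad |h_i-\lambda|\le w\quad(i\le m),\qquad \min(h_j,\,h_j-\lambda)\ge\delta\quad(j>m).
\]

\emph{Step 1: clustered spectra give traps.} Let $h$ be clustered and let $\varepsilon\le s\tau\le2\varepsilon$. Let $T^\circ$ be the symmetric tensor with $T^\circ_{111}=3$, $T^\circ_{1jj}=1$ for $j\ge2$, and all entries not obtained from these by symmetry equal to zero. Consider the event $\mathcal E$ that
\begin{itemize}
\item the entries of $T/\tau$ with indices $1ij$ or $22j$, where $i,j\le m$, are within $d^{-2}$ of those of $T^\circ$;
\item all entries of $T/\tau$ are at most $d^2$ in absolute value.
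\end{itemize}
The first condition involves at most $m^2$ distinct entries. A symmetric tensor $A'$ supported on $m$ coordinates satisfies $|\tr A'|^2\le m|A'|^2$. Moreover $-2/(d+2)\le1-\tau^{-2}\le1$. By \eqref{eq:G}, the covariance matrix of these entries lies between $\frac12I$ and $(6+9m)I$. Their means are $O(\varepsilon)$, and the target vector has squared norm $O(m)$. So the first condition has probability at least $d^{-Cm^2}$. Each entry of $G$ has variance at most $15$, so the second condition fails with probability at most $e^{-cd^4}$. Thus $\P(\mathcal E)\ge d^{-Cm^2}$.

On $\mathcal E$ we have $K=\tau(I+O(d^{-2}))$ and
\[
S=\diag\big((\mu_j-\lambda)\mu_j\big)+s\tau Z .
\]
The entries of $Z$ are $O(d^4)$, so $\|Z\|\le d^6$. For $3\le i,j\le m$ we have $Z_{ij}=\delta_{ij}+O(d^{-2})$. Let $\Lambda$ be diagonal, with entries $s\tau$ for $3\le j\le m$ and $(h_j-\lambda)h_j\ge\delta^2$ for $j>m$. Estimating the four blocks separately gives
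\[
\|\Lambda^{-1/2}S\Lambda^{-1/2}-I\|\le
O\Big(\frac m{d^2}\Big)+\frac{6dw}{\varepsilon}+\frac{2\sqrt{2\varepsilon}\,d^6}{\delta}+\frac{2\varepsilon d^6}{\delta^2}\le\frac Cd .
\]
Hence $S+S^\top\succ0$, and all eigenvalues of $|D|^{-1}S$ have positive real part. The point is a trap. Also $\det S\ge(1-C/d)^d\det\Lambda\ge c\det\Lambda$. Since $s\tau\ge w$,
\[
\frac{|\det K\det S|}{|\det D|}\ge c\tau^2\prod_{j>m}h_j .
\]
The integral of $se^{-s^2/2}$ over $[\varepsilon/\tau,2\varepsilon/\tau]$ is at least $\varepsilon^2/\tau^2$, so $\tau$ cancels. Proposition \ref{pro:KR} gives
\begin{equation}\label{eq:step1}
\cT_m\ge c_d\,d^{-Cm^2}\int_\R\int_{h\text{ clustered},\ \lambda\le-\delta}\widetilde\Delta(h)\prod_{j>m}h_j\;e^{-q}\,dh\,d\xi .
\end{equation}

\emph{Step 2: collapsing the negative eigenvalues.} The domain in \eqref{eq:N} is a cone in $\R^{d+1}$, and the factor in front of $e^{-q}$ is homogeneous of degree $d(d+1)/2$. Under the normalized integrand, $q$ therefore has the Gamma distribution with shape $(d+1)(d+2)/4$. The region $q\le d^2$ carries all but a fraction $e^{-cd^2}$ of the integral. In this region $|h_i-\xi|\le2d$ and $|h_i|\le4d$.

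Write $h'=(h_{m+1},\dots,h_d)$ and $\bar q=q((\lambda,\dots,\lambda,h'),\xi)$, and define
\[
F(\lambda,h',\xi)=\Delta(h')\prod_{j>m}h_j(h_j-\lambda)^m\,e^{-\bar q},\qquad
\mathcal B=\{\lambda<0<h_{m+1}<\dots<h_d,\ \bar q\le d^2\}.
\]
In \eqref{eq:N}, replace $h_1,\dots,h_m$ by their mean $\lambda$. This decreases $q$, and $\prod_{i\le m}(h_j-h_i)\le(h_j-\lambda)^m$ for each $j>m$. The remaining factor $\Delta(h_1,\dots,h_m)\prod_{i\le m}|h_i|$ is at most $(4d)^{m^2}$. Integrating out $h_2,\dots,h_m$ at fixed $\lambda$ contributes at most $m(4d)^{m-1}$. Thus
\begin{equation}\label{eq:step2}
\cN_m\le c_d\,d^{Cm^2}\int_{\mathcal B}F .
\end{equation}

\emph{Step 3: reopening the cluster.} Given $(\lambda,h',\xi)\in\mathcal B$, replace $\lambda$ by $\lambda-\delta$ and $h_j$ by $h_j+\delta$ for $j>m$. This translation increases the polynomial factor in $F$, and it changes $\bar q$ by at most $1$. With the new $\lambda$, put $h_i=\lambda+o_i$ for $i\le m$. Here $o_k=o_{k+1}=0$. Each other $o_i$ ranges over the interval of length $w/(2m)$ centered at $(i-k)w/m$ if $i<k$, and at $(i-k-1)w/m$ if $i>k+1$.

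The resulting spectrum is clustered and has $\lambda\le-\delta$. The parametrization is injective and has Jacobian one. The offsets change $q$ by at most $1$. They multiply the product of the factors $h_j-h_i$, $i\le m<j$, by at least $(1-w/\delta)^{d^2}\ge\frac12$. Each factor of $\widetilde\Delta$ inside the cluster is at least $w/(2m)$, and the offsets fill a volume $(w/2m)^{m-2}$. So the integral in \eqref{eq:step1} is at least $d^{-Cm^2}\int_{\mathcal B}F$. Comparison with \eqref{eq:step2} finishes the proof.
\end{proof}

\subsection{Growth of the density with the Morse index}
For the GOE eigenvalues $Y_1>\dots>Y_n$, put $F_y(j)=\P(Y_{j+1}\le y)$. This is the probability that at most $j$ eigenvalues exceed $y$.

\begin{pro}\label{pro:lc}
For all $y\in\R$ and $1\le j\le n-2$, we have $F_y(j-1)F_y(j+1)\le F_y(j)^2$.
\end{pro}

\begin{proof}
We use the four functions theorem \cite{KR}. It states that if nonnegative functions on $\R^{n-1}$ satisfy $f_1(x)f_2(x')\le f_3(x\wedge x')f_4(x\vee x')$, with coordinatewise minimum and maximum, then $\int f_1\int f_2\le\int f_3\int f_4$. We apply it after a shift of labels, in the spirit of cell transfer \cite{LP}.

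Let $p(Y)\propto\Delta(Y)e^{-|Y|^2/4}$ be the eigenvalue density, extended by zero outside the decreasing vectors. For fixed $a,a'\in\R$, put
\begin{align*}
f_1(x)&=p(a,x)\mathbf 1_{\{x_{j+1}\le y\}},&f_2(x)&=p(x,a')\mathbf 1_{\{x_j\le y\}},\\
f_3(x)&=p(a,x)\mathbf 1_{\{x_j\le y\}},&f_4(x)&=p(x,a')\mathbf 1_{\{x_{j+1}\le y\}}.
\end{align*}
Suppose $f_1(x)f_2(x')>0$. Then $(a,x\wedge x')$ and $(x\vee x',a')$ are decreasing, and the indicators in $f_3(x\wedge x')$ and $f_4(x\vee x')$ equal one. The product of the Gaussian factors is unchanged. The factors $a-x_i$ and $x_i'-a'$ can only increase.

Finally, $\Delta(x)\Delta(x')\le\Delta(x\wedge x')\Delta(x\vee x')$ holds pair by pair. For $i<l$, the only case to check, up to symmetry, is $x_i\ge x_i'$ and $x_l\le x_l'$. In that case
\[
(x_i'-x_l)(x_i-x_l')-(x_i-x_l)(x_i'-x_l')=(x_i-x_i')(x_l'-x_l)\ge0 .
\]
The theorem applies, and integration over $a$ and $a'$ gives the claim.
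\end{proof}

\begin{pro}\label{pro:growth}
For every $k$ there is $c>0$ such that, for large $d$ and $k<m\le d^{1/4}$,
\[
\cN_m\ge\exp\big(c(m-k)d^{1/4}\big)\,\cN_k .
\]
\end{pro}

\begin{proof}
Let $n=d+1$ and write $y=2\sqrt n-u$. We need three estimates, valid for any fixed $0<u_0<u_1$ and large $n$.
\begin{enumerate}
\item[(a)] $F_y(0)\ge c\exp(-C_1u^3\sqrt n)$ for $0<u\le u_1$, with absolute constants.
\item[(b)] $F_y(M)\ge\frac12$ for $u\le u_1$, where $M=\lceil(u_1^{3/2}+1)n^{1/4}\rceil$.
\item[(c)] $F_y(k)\le(k+1)\exp(-c_1u^3\sqrt n)$ for $u_0\le u\le2\sqrt n$, where $c_1>0$ depends only on $k$.
\end{enumerate}

Estimate (a) is the bound $\P(Y_1\le2\sqrt n(1-\epsilon))\ge C^{-1}e^{-Cn^2\epsilon^3}$, $0<\epsilon\le1/C$, of Ledoux and Rider \cite[Theorem 4]{LR}. For (b), eigenvalue rigidity \cite[Theorem 2.2]{EYY} shows that, with probability tending to one, the number of eigenvalues above $2\sqrt n-u_1$ differs by at most $n^{1/8}$ from its semicircle value. That value is at most $u_1^{3/2}n^{1/4}$.

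For (c) we adapt the test vector method of \cite{LR}. The GOE spectrum has the law of the spectrum of a symmetric tridiagonal matrix with independent diagonal entries $N(0,2)$ and off-diagonal entries $\chi_{n-1},\dots,\chi_1$ \cite{DE}. Let $\ell=\lfloor u\sqrt n/(8k+8)\rfloor$. Among the first $(k+1)(\ell+1)$ coordinates, choose $k+1$ blocks of length $\ell$, separated by single coordinates. On each block take the unit vector with entries
\[
\sqrt{2/(\ell+1)}\,\sin\big(i\pi/(\ell+1)\big),\qquad 1\le i\le\ell .
\]
These vectors are orthogonal, and the matrix does not couple them. So $Y_{k+1}$ is at least the smallest of their Rayleigh quotients. Since $\E\chi_r\ge\sqrt{r-1}$, each quotient has mean at least
\[
2\cos\frac{\pi}{\ell+1}\,\Big(n-\frac{u\sqrt n}8-k-2\Big)^{1/2}\ge2\sqrt n-\frac u2 .
\]
As a function of the underlying standard Gaussian variables, each quotient has squared Lipschitz constant at most $12/\ell$. Gaussian concentration bounds the probability that it is at most $y$ by $\exp(-u^2\ell/96)$. This proves (c).

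Now let $d\nu=\frac y2e^{-y^2/4}\,dy$ on $(0,\infty)$. By \eqref{eq:GOE},
\begin{equation}\label{eq:mix}
\cN_j/c_d'=\int\P(|Y_{j+1}|\le y)\,d\nu\le\int F_y(j)\,d\nu .
\end{equation}
Note that $\nu([y,\infty))=\exp(-n+u\sqrt n-u^2/4)$. Fix $u_1=\sqrt{2/c_1}$, and fix $u_0\le u_1/2$ with $32C_1u_0^2\le1$. Since $F_y(k)\ge F_y(0)$ and both increase in $y$, estimate (a) at $u=2u_0$ gives
\[
\int F_y(k)\,d\nu\ge\exp\big(-n+\tfrac32u_0\sqrt n\big).
\]
The range $u\le u_0$ contributes at most $\exp(-n+u_0\sqrt n)$ to this integral. By (c), the range $u\ge u_1$ contributes at most
\[
(k+1)\sqrt n\,e^{-n}\int_{u_1}^\infty e^{-u\sqrt n}\,du\le(k+1)e^{-n}.
\]
Thus the window $u_0\le u\le u_1$ carries at least half of the integral.

In this window, $\log F_y(k)\le-c\sqrt n$ by (c), and $\log F_y(M)\ge-\log2$ by (b). Proposition \ref{pro:lc} gives, for $k<m\le M$,
\[
\log\frac{F_y(m)}{F_y(k)}\ge\frac{m-k}{M-k}\,\log\frac{F_y(M)}{F_y(k)}\ge c(m-k)n^{1/4}.
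\]

It remains to restore the absolute value in \eqref{eq:mix}. By symmetry the median of $Y_{m+1}$ is nonnegative, and $Y_{m+1}$ is a $\sqrt2$-Lipschitz function of standard Gaussian variables. In the window we therefore have $\P(Y_{m+1}<-y)\le e^{-y^2/4}\le e^{-n/2}$. By (a), this is at most $F_y(m)/2$. Integrating over the window gives $\cN_m\ge\frac14\exp(c(m-k)n^{1/4})\,\cN_k$. Decreasing $c$ absorbs the factor $\frac14$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Propositions \ref{pro:transfer} and \ref{pro:growth} give
\[
\log(\cT_m/\cN_k)\ge c(m-k)d^{1/4}-Cm^2\log d,\qquad k<m\le d^{1/4}.
\]
Neither constant depends on the covariance. The choice $m=\lfloor cd^{1/4}/(4C\log d)\rfloor$ proves (1), and $m=k+1$ proves (2). Traps are asymptotically stable by Theorem \ref{thm:trap}, and the stable critical points have density $\cN_k$. The last assertion therefore follows from ergodicity.
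\end{proof}

\subsection{Generalization to other min-mode methods}
One may try to remove the traps by changing the strength of the reflection, or by a Newton-type scaling such as $|H|^{-1}$. Both modifications have the form
\begin{equation}\label{eq:gen}
\dot x\in\{-\phi(H)(I-\gamma P)g:P\in\mathcal P(x)\},
\end{equation}
where $\gamma>1$ and $\phi$ is smooth and positive on $\R\setminus\{0\}$. In the notation of \cite{GLZ,GZZ}, $\gamma=\alpha+\beta$.

\begin{pro}
Fix $\gamma>1$. For large $d$, the traps constructed in Proposition \ref{pro:transfer} are asymptotically stable for \eqref{eq:gen}, whatever $\phi$ is. Hence the lower bounds of Theorem \ref{thm:main} also hold for the spurious attractors of \eqref{eq:gen}.
\end{pro}

\begin{proof}
These traps satisfy $K=\tau(I+O(d^{-2}))$ and $S+S^\top\succ0$. In the coordinates of Theorem \ref{thm:trap},
\[
\dot b=s\phi(\lambda)K\Big[\big(\tfrac\gamma2-1\big)(1,0)^\top-\tfrac\gamma2\theta\Big]+O(|x-x^*|).
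\]
Since $\frac\gamma2-|\frac\gamma2-1|=\min(1,\gamma-1)>0$, the norm $|b|$ decreases at a rate bounded away from zero when $b\ne0$, $d$ is large and $x$ is near $x^*$. Let $J$ be diagonal, with entries $\phi(\mu_j)$ if $\mu_j>\lambda$ and $(\gamma-1)\phi(\mu_j)$ otherwise. The same cancellation as before gives, for $\tilde\eta=J\eta$,
\[
\dot{\tilde\eta}=-J|D|^{-1}S\tilde\eta+O(|b|+|\tilde\eta|^2).
\]
The Lyapunov argument applies to $(b,\tilde\eta)$ with $Q_1=I$ and $Q_2=|D|J^{-1}$.
\end{proof}

\section{Two examples}\label{sec:ex}
In both examples $k=1$, so the target points are transition states.

\subsection{The plane}
\begin{pro}
Let $d=2$ and $r=M_4/\sqrt{M_2M_6}\in(0,1]$. Then
\[
\frac{\cT}{\cN_1}=\frac{\sqrt3}{4r^2}\left(1-\frac r{\sqrt{2-r^2}}-r(1-r^2)\right).
\]
\end{pro}

\begin{proof}
In a fixed frame, the mixed equilibria are almost surely the zeros of $b=\frac12(V_{11}-V_{22})+iV_{12}$. At such a zero, $\det K=|\partial b|^2-|\bar\partial b|^2$, and $\tr K$ has the sign of $g\cdot\nabla\Delta V$, where $\Delta V$ is the Laplacian. The zero is a trap exactly when both quantities are positive.

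The variables $\partial b=\frac14(\partial_1+i\partial_2)\Delta V$ and $\bar\partial b$ are circular complex Gaussian with variance $M_6/16$. The variable $\bar\partial b$ is independent of $(\partial b,g)$, and the correlation between $\partial b$ and $g_1+ig_2$ is $-r$. All three are independent of $b$, whose density at $0$ is $4/(\pi M_4)$. If $r=1$, then $\tr K<0$ and there are no traps. Otherwise, condition on $t=16|\partial b|^2/M_6$, which is exponentially distributed. The Kac--Rice formula gives
\[
\cT=\frac{M_6}{4\pi M_4}\int_0^\infty(t-1+e^{-t})\,e^{-t}\,\Phi(-a\sqrt{2t})\,dt,\qquad a=\frac r{\sqrt{1-r^2}},
\]
where $\Phi$ is the standard normal distribution function. Use the identity
\[
\int_0^\infty e^{-pt}\Phi(-a\sqrt{2t})\,dt=\frac1{2p}\Big(1-\frac a{\sqrt{a^2+p}}\Big)
\]
at $p=1$ and $p=2$, and its derivative at $p=1$. The integral in $\cT$ equals one quarter of the bracket in the statement.

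Next, $\det H=(\Delta V/2)^2-|b|^2$. The two terms are independent, $\Delta V/2$ is Gaussian with variance $M_4/4$, and $|b|^2$ is exponential with mean $M_4/4$. So the negative part of $\det H$ has mean $M_4/(4\sqrt3)$. The density of $g$ at $0$ is $1/(\pi M_2)$, and therefore $\cN_1=M_4/(4\sqrt3\,\pi M_2)$.
\end{proof}

For the covariance $e^{-|x|^2/2}$ we have $r^2=2/3$ and $\cT/\cN_1\approx0.0135$, which is about one trap for every $74$ transition states. A monochromatic random wave has $r=1$ and no traps. By Theorem \ref{thm:main}, in both families the ratio grows faster than every power of $d$ as $d\to\infty$.

\subsection{Low-energy transition states}
In applications the low-lying transition states matter most. Restricting the energy makes the imbalance exponential.

\begin{pro}
Let $V$ have covariance $e^{-|x|^2/2}$ and fix $a>2$. In the region $\{V<-a\sqrt d\}$, the density of traps that are mixed Nash equilibria for large $\rho$ exceeds the density of index-one saddle points by a factor of at least
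\[
\exp\big((I(a)-o(1))d\big),\qquad I(a)=\frac12\int_2^a\sqrt{t^2-4}\,dt .
\]
\end{pro}

\begin{proof}
For this covariance, $H+VI$ is a GOE matrix independent of $V$, so we may take $\xi=-V$. The energy condition restricts the integrals in \eqref{eq:N} and Proposition \ref{pro:KR} to $\xi>a\sqrt d$.

Repeat the proof of Proposition \ref{pro:transfer}, starting from the integral for local minima and taking the two smallest eigenvalues as the cluster. Now $0<\lambda<h_3$, and in Step 3 only $h_3,\dots,h_d$ are translated. The resulting spectra are clustered with $m=2$, and no step changes $\xi$. We obtain traps in $\Omega_0$, to which Theorem \ref{thm:trap}(3) applies. Their density is at least
\[
c_d'\,d^{-C}\Big(\E\big[e^{-Y_1^2/4};\,Y_1>a\sqrt d\big]-e^{-cd^2}\Big).
\]
The index-one saddle points in the region have density at most $c_d'\,e^{-a^2d/4}\,\P(Y_2>a\sqrt d)$.

For fixed $j$, the variable $Y_j/\sqrt n$ satisfies a large deviation principle with speed $n$ and rate function $jI$ on $[2,\infty)$ \cite[Appendix A]{ABC}. Apart from the common factor $c_d'$, the first density is therefore at least $\exp(-(a^2/4+I(a)+o(1))d)$. The second is at most $\exp(-(a^2/4+2I(a)-o(1))d)$.
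\end{proof}

\section{Conclusion}\label{sec:con}
The pure equilibria of the saddle-search game are the desired saddle points, but the dynamics also converges to mixed equilibria. On high-dimensional isotropic Gaussian landscapes, all but a vanishing fraction of the stable equilibria are spurious. A large proximal penalty does not release an orbit from a trap, and the traps persist under a change of reflection strength or a spectral preconditioner. The traps behind Theorem \ref{thm:main} have more than $k$ negative Hessian eigenvalues, so monitoring the sign of $\lambda_{k+1}$ detects them.

Several questions remain open. We have no upper bound matching Theorem \ref{thm:main}, and our constants do not locate the dimension at which traps begin to dominate. The traps we construct have small gradients and may have small basins. It would be valuable to determine the probability that an orbit from a random initial point ends in one.

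\end{document}
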